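# Empirical likelihood based variable selection: a short proof of a corrected consistency theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Variyath, Chen and Abraham (2010) states that the adjusted empirical likelihood version of BIC is selection consistent and that the corresponding AIC is not. We give an elementary proof which uses neither the chi-square limit of the likelihood ratio nor an expansion of the Lagrange multiplier. The number of covariates is fixed, and the regularity and identifiability conditions are no stronger than theirs. Counterexamples show that both assertions need a proviso missing from the original statement. The BIC is consistent exactly when the coefficients of any underfitted model it selects stay bounded in probability, as on a compact parameter space. The AIC is inconsistent when the true model is not the full model and its fitted coefficients are consistent. The requirements on the coefficients are verified for a uniquely identified parameter in a compact space and, under moment conditions, for linear and logistic regression on the whole space.

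*Keywords:* Adjusted empirical likelihood; Information criteria; Selection consistency

## 1. Introduction

A regression analysis usually starts with more covariates than the final model will need. The criteria of Akaike (1973) and Schwarz (1978) choose among the submodels by penalizing a maximized likelihood. When the model is given only by estimating equations, the empirical likelihood (Owen, 1988; Qin and Lawless, 1994) can take the place of that likelihood, and the adjustment of Chen et al. (2008) keeps it finite at every parameter value. Variyath et al. (2010), hereafter VCA, built two criteria in this way, EAIC and EBIC. Their Theorem 3 asserts that the likelihood ratio diverges at each false parameter value, that EBIC is consistent, and that EAIC is not.

Their argument has three stages. The estimator and the Lagrange multiplier are expanded jointly, with consistency of the estimator taken as given. The expansions lead to a chi-square limit for the profile likelihood ratio. Differences of such ratios are then compared with the penalties. Related criteria were studied by Andrews (1999) for the generalized method of moments and by Hong et al. (2003) for generalized empirical likelihood. Chen et al. (2022) proved consistency of a criterion with plug-in estimators, again through a quadratic expansion of the likelihood ratio.

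We show that the first two stages can be omitted. The proof rests on one inequality: with probability tending to one, the adjusted likelihood ratio is at least $2\sqrt n$ times the length of the sample mean of the estimating function, less a constant, uniformly on bounded sets. Together with a crude upper bound at the true value, this settles EBIC. The same inequality settles EAIC, because the full model fits exactly while a smaller model leaves one coordinate of the sampling error unabsorbed.

The theorem also needs a correction. VCA derive their lower bound at one parameter value and apply it to an infimum over an unbounded set. Under all their hypotheses, EBIC may select the true model with probability tending to zero, and EAIC may be consistent. No proof of the printed statement is therefore possible. We prove the divergence assertion as stated, and the EBIC assertion in every case in which it is true. We prove the EAIC assertion when the true model is not the full model and its estimator is consistent; the latter is also assumed in their proof.

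Several ingredients are known. Separating overfitted from underfitted models is standard, as in Andrews (1999). Lower bounds from a trial multiplier parallel to the sample mean appear in Newey and Smith (2004), Guggenberger and Smith (2005), Chen et al. (2008) and VCA. Liang and Chen (2023) use them uniformly to prove global consistency of the unadjusted estimator, and our scaling condition at infinity follows them and Huber (1967). The weights in our upper bound are those of Euclidean likelihood (Owen, 1991), which Namkoong (2026) also uses as a feasible point. Locating a root by a fixed point argument is classical (Aitchison and Silvey, 1958). Our contribution is to show that these simple tools suffice for both criteria, and to correct the statement.

Section 2 defines the criteria and Section 3 states the results. Section 4 gives examples and counterexamples, and Section 5 concludes. The theorems are proved in the Appendix.

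## 2. Empirical likelihood based information criteria

### 2.1. Adjusted empirical likelihood

Let $(y_i,\mathbf x_i)$, $i=1,\dots,n$, be independent copies of $(y,\mathbf x)$. Let $g(\beta)=g(y,\mathbf x;\beta)$ be an $\mathbb R^P$-valued estimating function of $\beta\in\mathbb R^P$, with $P$ fixed. This includes the form $g(y,\mathbf x^\tau\beta)$ used by VCA, where $\tau$ denotes transposition. Write
$$
g_i(\beta)=g(y_i,\mathbf x_i;\beta),\qquad \bar g_n(\beta)=\frac1n\sum_{i=1}^n g_i(\beta),\qquad \mu(\beta)=E\,g(\beta),
$$
and add the pseudo-observation $g_{n+1}(\beta)=-a_n\bar g_n(\beta)$, where $a_n>0$.

Call weights $w_1,\dots,w_{n+1}$ *feasible* if they are positive, sum to $n+1$, and satisfy $\sum_{i=1}^{n+1}w_ig_i(\beta)=0$. Weights proportional to $(a_n/n,\dots,a_n/n,1)$ always qualify. The adjusted empirical log-likelihood ratio is
$$
W^*(\beta)=\inf\Big\{-2\sum_{i=1}^{n+1}\log w_i:\ w\text{ feasible}\Big\}.
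$$
The inequality between arithmetic and geometric means gives $W^*(\beta)\ge0$. Equal weights give $W^*(\beta)=0$ when $\bar g_n(\beta)=0$. Multiplying $g(\beta)$ by a nonrandom nonsingular matrix does not change $W^*(\beta)$.

### 2.2. Information criteria

The parameter space $\Theta$ is a closed subset of $\mathbb R^P$ containing $0$; VCA take $\Theta=\mathbb R^P$. For $s\subseteq s_F=\{1,\dots,P\}$, put
$$
\Theta_s=\{\beta\in\Theta:\beta_j=0\text{ for }j\notin s\},\qquad W^*(s)=\inf_{\beta\in\Theta_s}W^*(\beta).
$$
The two criteria are
$$
EAIC(s)=W^*(s)+2|s|,\qquad EBIC(s)=W^*(s)+|s|\log n .
$$
Each selects a minimizing $s$, and $\hat s$ denotes the choice of EBIC. Since the infimum need not be attained, the *fitted coefficient* $\hat\beta_s$ is any point of $\Theta_s$ with $W^*(\hat\beta_s)\le W^*(s)+1$.

## 3. Asymptotic properties

We write $\dot g=\partial g/\partial\beta^\tau$, use Euclidean and operator norms, and abbreviate "with probability tending to one" to w.h.p. Outer probability is understood where measurability is in question. We assume $a_n=o_p(n^{1/2})$ throughout, together with the following conditions.

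(i) There is an interior point $\beta_0$ of $\Theta$ with $\mu(\beta_0)=0$. The matrix $A=E\{g(\beta_0)g^\tau(\beta_0)\}$ is positive definite and $B=E\,\dot g(\beta_0)$ is nonsingular.

(ii) $g$ is differentiable in $\beta$, and $\dot g$ is continuous in a neighborhood of $\beta_0$.

(iii) For each ball in $\mathbb R^P$ there is $G=G(y,\mathbf x)$ with $EG<\infty$ such that $\|g(\beta)\|^2\le G$ and $\|\dot g(\beta)\|\le G$ on that ball.

(iv) There is a model $s_0$ such that $\mu$ has a zero in $\Theta_s$ if and only if $s\supseteq s_0$.

These follow from the hypotheses of VCA, who also require second derivatives and third moments, and who state the envelope with no restriction on $\beta$. A criterion is *consistent* if it selects $s_0$ w.h.p.

**Theorem 1.** *Assume (i)–(iv) and $a_n=o_p(n^{1/2})$.*

*(a) If $\mu$ has no zero in a compact set $K$, there is $c>0$ such that $\inf_{\beta\in K}W^*(\beta)\ge c\sqrt n$ w.h.p. In particular, $W^*(\beta)\to\infty$ in probability whenever $\mu(\beta)\neq0$.*

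*(b) EBIC is consistent if and only if*
$$
\hat\beta_{\hat s}\,I(\hat s\not\supseteq s_0)=O_p(1). \tag{1}
$$
*In particular, it is consistent if $\Theta$ is compact, or if every $\hat\beta_s$ is bounded in probability.*

*(c) If $s_0\ne s_F$ and $\hat\beta_{s_0}\to\beta_0$ in probability, then*
$$
\liminf_{n\to\infty}\Pr\{EAIC(s_F)<EAIC(s_0)\}>0,
$$
*so EAIC is not consistent.*

The necessity of (1) is immediate. We record it because it shows that any hypothesis which makes the printed EBIC assertion true must imply (1).

The next theorem replaces the requirements on the fitted coefficients by conditions on $g$. For unbounded $\Theta$ it uses the following condition.

(v) There are $R,c>0$, a function $b(\beta)>0$ and an integrable $G$ such that, on $D=\{\beta\in\Theta:\|\beta-\beta_0\|\ge R\}$, we have $\|g(\beta)\|^2\le b^2(\beta)G$, and w.h.p. $\|\bar g_n(\beta)\|\ge c\,b(\beta)$ for all $\beta\in D$.

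**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that $\beta_0$ is the only zero of $\mu$ in $\Theta$, and that either $\Theta$ is compact or (v) holds. Then EBIC is consistent, and EAIC is consistent if and only if $s_0=s_F$.*

## 4. Examples

In this section $\Theta=\mathbb R^P$. The examples use the tools of the Appendix, but are not needed for the proofs there.

**Example 1 (linear and logistic regression).** Let $g(\beta)=\mathbf x\{y-m(\mathbf x^\tau\beta)\}$ satisfy (i). Suppose either that $m(t)=t$ and $E\|\mathbf x\|^4<\infty$, or that $m$ is the logistic function and $E\|\mathbf x\|^2<\infty$. Then (ii) and (iii) hold. The matrix $-B=E\{m'(\mathbf x^\tau\beta_0)\mathbf x\mathbf x^\tau\}$ is positive semidefinite and nonsingular, hence positive definite.

For a unit vector $v$, the function $t\mapsto-v^\tau g(\beta_0+tv)$ is nondecreasing. Its expectation vanishes at $t=0$ with derivative $-v^\tau Bv>0$, so it is positive for $t>0$. Thus $\beta_0$ is the only zero of $\mu$, and (iv) holds.

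In the logistic case, $\|g(\beta)\|\le\|g(\beta_0)\|+\|\mathbf x\|$. By compactness of the unit sphere and (3) below, there is $c>0$ such that w.h.p. $-v^\tau\bar g_n(\beta_0+v)\ge c$ for all unit $v$. Monotonicity gives (v) with $R=1$ and $b=1$.

In the linear case, for $t\ge1$,
$$
\frac{\|g(\beta_0+tv)\|}{t}\le\|g(\beta_0)\|+\|\mathbf x\|^2,\qquad
\frac{\|\bar g_n(\beta_0+tv)\|}{t}\ge\lambda_{\min}\Big(\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^\tau\Big)-\|\bar g_n(\beta_0)\|.
$$
Hence (v) holds with $R=1$ and $b(\beta)=\|\beta-\beta_0\|$. Theorem 2 therefore applies to both models.

**Example 2 (EBIC can fail under the hypotheses of VCA).** Let $P=3$, let $y$ be uniform on $\{\pm1,\pm2,\pm3\}$, and let $\mathbf x=(1,|y|,y^2)^\tau$. Write $e_j$ for the coordinate vectors, and let $h(u)=u/(1+u^2)$, a Cauchy-type score whose bad behavior at infinity is also noted by Liang and Chen (2023). Take
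$$
g(\beta)=\{\operatorname{sign}(y)+h(\mathbf x^\tau\beta-1-|y|)\}\,e_{|y|}.
$$
This is a smooth function of $\mathbf x^\tau\beta$ for each $y$, and it is bounded together with its derivatives.

With $t_j=\beta_1+j\beta_2+j^2\beta_3$, we have $\mu_j(\beta)=h(t_j-1-j)/3$. The only zero is $\beta_0=(1,1,0)^\tau$. Moreover $A=I/3$, and $3B$ is a nonsingular Vandermonde matrix. All hypotheses of VCA hold, with $s_0=\{1,2\}$.

For a fixed sample, $g_i(te_1)\to g_i(\beta_0)$ as $t\to\infty$, for every $i\le n+1$. Consider the bound (5) below. At $\beta_0$, w.h.p. $M$ is invertible and $\max_i|u_i|<1/2$. On that event $u_i$ and $Q$ are continuous in the $g_i$, so
$$
W^*(\{1\})\le\limsup_{t\to\infty}W^*(te_1)\le4Q(\beta_0)=O_p(1).
$$
Consequently $EBIC(\{1\})<2\log n\le EBIC(s_0)$ w.h.p., and $\Pr(\hat s=s_0)\to0$.

**Example 3 (EAIC can be consistent although $s_0\neq s_F$).** With the same $(y,\mathbf x)$, take
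$$
g(\beta)=\tanh(\mathbf x^\tau\beta+1+|y|)\,\{\operatorname{sign}(y)+\tanh(\mathbf x^\tau\beta-1-|y|)\}\,e_{|y|}.
$$
The smoothness and envelope hypotheses of VCA again hold. So does (i) at $\beta_0=(1,1,0)^\tau$, because $A$ and $B$ are those of Example 2 multiplied by nonsingular diagonal matrices.

The zeros of $\mu$ are given by $(t_1,t_2,t_3)=(\pm2,\pm3,\pm4)$. At each of them, $\beta_1=3t_1-3t_2+t_3$ and $\beta_2=(-5t_1+8t_2-3t_3)/2$ are odd integers. So (iv) holds with $s_0=\{1,2\}$.

Since $\liminf_{\|\beta\|\to\infty}\|\mu(\beta)\|\ge1/3$, the norm $\|\mu\|$ is bounded away from zero on $\Theta_s$ whenever $s\not\supseteq s_0$. Also $\bar g_n\to\mu$ uniformly on $\mathbb R^3$, because $g$ is bounded and $y$ takes six values. Lemma 1 gives $W^*(s)\to\infty$ in probability for these $s$.

Finally $g(-\beta_0)\equiv0$, so $EAIC(s_0)=4<6\le EAIC(s_F)$ for every sample. Thus EAIC is consistent, and the assumption on $\hat\beta_{s_0}$ in Theorem 1(c) cannot simply be dropped.

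## 5. Conclusions

With the provisos of Theorem 1, the selection properties of EAIC and EBIC follow from two elementary bounds on $W^*$. The limit distributions in Theorems 1 and 2 of VCA are not needed, and we have not reproved them. The same proof allows $\log n$ in part (b) to be replaced by any sequence that tends to infinity and is $o(n^{1/2})$, and the constant 2 in part (c) by any positive constant. For scores that grow exponentially in $\beta$, as in Poisson regression, Theorem 2 applies on compact parameter spaces; we have not verified (1) on all of $\mathbb R^P$.

## Appendix

We use three elementary facts. First,
$$
\log(1+u)\ge u-u^2\qquad(|u|\le1/2). \tag{2}
$$
Second, let $G_i=G(y_i,\mathbf x_i)\ge0$ be integrable, with sample mean $\bar G_n$. Then $\max_{i\le n}G_i=o_p(n)$, since $n\Pr(G>\varepsilon n)\to0$ for every $\varepsilon>0$.

Third, on a ball, (iii) makes $\bar g_n$ and $\mu$ Lipschitz with constants $\bar G_n$ and $EG$. The law of large numbers at the points of a finite $\varepsilon$-net, with $\varepsilon$ arbitrary, then gives
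$$
\sup_{\beta\in K}\|\bar g_n(\beta)-\mu(\beta)\|=o_p(1)\qquad\text{for compact }K. \tag{3}
$$

**Lemma 1.** *Suppose $\|g(\beta)\|^2\le G$ on a set $K$, with $EG<\infty$, and put $C=2EG+2$. Then w.h.p.*
$$
W^*(\beta)\ge2\sqrt n\,\|\bar g_n(\beta)\|-C\qquad\text{for all }\beta\in K. \tag{4}
$$

**Proof.** Choose a unit vector $v$ with $v^\tau\bar g_n(\beta)=\|\bar g_n(\beta)\|$, and set $u_i=n^{-1/2}v^\tau g_i(\beta)$. Then
$$
\max_{i\le n}|u_i|\le\Big(\max_{i\le n}G_i/n\Big)^{1/2},\qquad |u_{n+1}|\le a_nn^{-1/2}\bar G_n^{1/2}.
$$
Both bounds are free of $\beta$ and are $o_p(1)$. So w.h.p. all $|u_i|\le1/2$, simultaneously for all $\beta\in K$.

For feasible $w$, the $n+1$ positive numbers $w_i(1+u_i)$ have mean one, so their product is at most one. By (2),
$$
W^*(\beta)\ge2\sum_{i=1}^{n+1}\log(1+u_i)\ge2\sum_{i=1}^n(u_i-u_i^2)-2\log2\ge2\sqrt n\,\|\bar g_n(\beta)\|-2\bar G_n-2\log2 .
$$
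Since $\bar G_n\to EG$ and $\log2<1$, (4) follows. □

**Lemma 2.** *If $\mu(\beta)=0$ and $E\|g(\beta)\|^2<\infty$, then $W^*(\beta)=O_p(1)$.*

**Proof.** The $g_i$ lie almost surely in the range of $E(gg^\tau)$. If this range is $\{0\}$, then $W^*(\beta)=0$. Otherwise we take coordinates in it, and so may assume that $E(gg^\tau)$ is positive definite. With all sums over $i\le n+1$, define
$$
S=\sum g_i,\qquad M=\sum g_ig_i^\tau,\qquad u_i=g_i^\tau M^{-1}S,\qquad Q=S^\tau M^{-1}S .
$$
Then $\sum(1-u_i)g_i=0$ and $\sum u_i=\sum u_i^2=Q$.

If $\max_i|u_i|\le1/2$, the numbers $1-u_i$ are positive and sum to $n+1-Q\le n+1$. Rescaling them gives feasible weights $w_i\ge1-u_i$, and (2) yields
$$
W^*(\beta)\le-2\sum\log(1-u_i)\le2\sum(u_i+u_i^2)=4Q. \tag{5}
$$
Now $\bar g_n=O_p(n^{-1/2})$. Hence $g_{n+1}=o_p(1)$, $S=(n-a_n)\bar g_n=O_p(n^{1/2})$ and $M/n\to E(gg^\tau)$ in probability. Also $\max_i\|g_i\|=o_p(n^{1/2})$. Thus $\max_i|u_i|=o_p(1)$ and $Q=O_p(1)$. □

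**Proof of Theorem 1.** (a) The continuous function $\|\mu\|$ has a positive minimum $2c$ on $K$. By (3), w.h.p. $\|\bar g_n\|\ge c$ throughout $K$. Apply (4).

(b) By (iv) and Lemma 2, $W^*(s_0)=O_p(1)$. Hence w.h.p.
$$
W^*(\hat s)+|\hat s|\log n\le EBIC(s_0)<(|s_0|+1)\log n .
$$
Since $W^*\ge0$, this forces $|\hat s|\le|s_0|$, so either $\hat s=s_0$ or $\hat s\not\supseteq s_0$. It also forces $W^*(\hat\beta_{\hat s})\le(P+1)\log n+1$.

For fixed $R$, the set $\bigcup_{s\not\supseteq s_0}\{\beta\in\Theta_s:\|\beta\|\le R\}$ is compact and, by (iv), contains no zero of $\mu$. By (a), w.h.p. it does not contain $\hat\beta_{\hat s}$. Therefore
$$
\limsup_n\Pr(\hat s\ne s_0)\le\limsup_n\Pr(\hat s\not\supseteq s_0,\ \|\hat\beta_{\hat s}\|>R).
$$
Under (1), the right side tends to zero as $R\to\infty$. Conversely, if EBIC is consistent, the variable in (1) is zero w.h.p.

(c) Replacing $g$ by $B^{-1}g$, we may assume $B=I$. By (ii), (iii) and dominated convergence, some closed ball $N\subseteq\Theta$ centered at $\beta_0$ satisfies
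$$
E\sup_{\beta\in N}\|\dot g(\beta)-\dot g(\beta_0)\|<1/3 .
$$
By the law of large numbers, w.h.p. the map $T(\beta)=\beta-\bar g_n(\beta)$ has derivative of norm at most $1/3$ on $N$, and is thus $1/3$-Lipschitz there.

Put $z=\bar g_n(\beta_0)$. Since $T(\beta_0)-\beta_0=-z=o_p(1)$, w.h.p. $T$ maps $N$ into itself and so has a fixed point. That point is a zero of $\bar g_n$. Hence w.h.p. $W^*(s_F)=0$ and $EAIC(s_F)=2P$.

Now fix $j\notin s_0$ and let $d=\hat\beta_{s_0}-\beta_0$. As $\hat\beta_{s_0}\to\beta_0$, we have $\beta_0\in\Theta_{s_0}$, so $d_j=0$. Also w.h.p. $\hat\beta_{s_0}\in N$, and then the Lipschitz bound reads $\|\bar g_n(\hat\beta_{s_0})-z-d\|\le\|d\|/3$. Thus
$$
3\|\bar g_n(\hat\beta_{s_0})\|\ge3\|z+d\|-\|d\|\ge2\|z+d\|-\|z\|\ge2|z_j|-\|z\| .
$$
By (4) on $N$, w.h.p.
$$
EAIC(s_0)\ge W^*(\hat\beta_{s_0})-1\ge\tfrac23\sqrt n\,(2|z_j|-\|z\|)-C-1 .
$$
The right side exceeds $2P$ when $\sqrt n\,z$ lies in
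$$
U=\{\xi:\tfrac23(2|\xi_j|-\|\xi\|)>2P+C+1\}.
$$
This set is open, and it contains all large multiples of the $j$th coordinate vector. By the central limit theorem, $\liminf_n\Pr(\sqrt n\,z\in U)\ge\Pr\{N(0,A)\in U\}$, which is positive because $A$ is positive definite. □

**Remark.** The pointwise statement in (a) needs only $E\|g(\beta)\|<\infty$. Take $u_i=Lv^\tau g_i/n$ in the proof of Lemma 1, with $L>0$ fixed. Then $\max_i|u_i|$ and $\sum u_i^2$ are $o_p(1)$, so $W^*(\beta)\ge2L\|\mu(\beta)\|-2\log2+o_p(1)$ for every $L$.

**Proof of Theorem 2.** We claim that for every $r>0$ there is $c_r>0$ such that w.h.p.
$$
W^*(\beta)\ge c_r\sqrt n\qquad\text{for all }\beta\in\Theta\text{ with }\|\beta-\beta_0\|\ge r. \tag{6}
$$
On any bounded part of this set, the bound is Theorem 1(a). On the set $D$ in (v), it follows from Lemma 1 applied to $g/b$, which has the same $W^*$ as $g$. This proves (6).

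Since $W^*(\hat\beta_{s_0})=O_p(1)$, (6) gives $\hat\beta_{s_0}\to\beta_0$ in probability. If $s\not\supseteq s_0$, the closed set $\Theta_s$ does not contain $\beta_0$, so by (6) w.h.p. neither criterion selects $s$. Thus (1) holds, and EAIC is consistent when $s_0=s_F$. The remaining assertions are Theorem 1(b) and (c). □
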